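# Fully Dynamic Reachability and Influence Analysis under Random-Order Edge Updates: Polylogarithmic Time at Almost Every Network Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dynamic influence index of Ohsaka, Akiba, Yoshida and Kawarabayashi is fast in experiments, but conditional lower bounds rule out a comparable worst-case guarantee. We study the problem under *random-order* edge updates. An adversary chooses a directed network and a schedule of insertions and deletions, and the edges are then matched to the entries of the schedule uniformly at random.

In this model we maintain (i) the exact set of vertices reachable from a root, (ii) an index for influence estimation, and (iii) a $(1-1/e-\epsilon)$-approximate seed set under the independent cascade model. Averaged over the number of edges present, the expected amortized update time is polylogarithmic in the network size, polynomial in $1/\epsilon$, and independent of the seed budget. The total time is therefore nearly linear on a growing network, even if 49% of the updates are deletions. On a stationary network, the update time is polylogarithmic at almost every density. Exceptional densities cannot be avoided when the reachable set is stored explicitly.

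## 1. INTRODUCTION

Scalable methods for influence analysis rest on *sketches*, which are sets of vertices that reach a random target in a random subgraph [5]. Ohsaka *et al.* [16] proposed keeping the sketches as an index and repairing them as the network evolves. They observed that a single deletion seldom changes a sketch, and their measurements bear this out. Their analysis, however, bounds only the number of sketches that an update visits. It leaves open the time spent inside them.

No good worst-case bound is likely to exist. Maintaining one sketch is the fully dynamic single-source reachability problem, which needs polynomial time per operation under standard conjectures [1, 12]. Peng [17] showed that, under SETH, maintaining any constant-factor approximation for influence maximization needs $n^{1-o(1)}$ amortized time.

These lower bounds let the adversary decide both what the network is and which of its edges changes at each moment. We separate the two decisions. The adversary fixes a pool of edges and, separately, a schedule that switches abstract slots on and off. A random bijection then assigns edges to slots. This covers uniformly random insertions and deletions, sliding windows over a shuffled stream, and arbitrary edge lifetimes assigned at random. The vertex set is fixed, and nothing is assumed about the structure of the network.

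Suppose that at most $m\ge n$ edges are present at once. We show that an update made when $i$ edges are present has expected amortized cost $c(i)$, where the average of $c(0),\dots,c(m)$ is polylogarithmic.

### 1.1 Reachability and influence estimation

We maintain the exact reachable set of a root with average cost $O(\log^7 m)$. This needs more than the fact that the set seldom changes, because the algorithm must also verify that it has not changed.

For example, take a directed path in which consecutive vertices are joined by $\log^2 n$ parallel edges, and resample random edges with a constant density. The reachable set almost never changes. Yet a $\Theta(1/\log^2 n)$ fraction of the steps delete an edge of the reachability tree of [16], and that method then lists a subtree of average size $\Theta(n)$.

Applied to all sketches, our structure estimates the influence of a set $S$ in $\tilde O(|S|)$ time. The error is $\epsilon$ times the larger of this influence and the influence of the best single vertex.

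### 1.2 Influence maximization

We also keep an explicit set of at most $k$ seeds. After each update it is $(1-1/e-\epsilon)$-approximate with high probability. The propagation probabilities are arbitrary, and the time bound does not depend on $k$.

### 1.3 Our solution

During any time interval, the graph lies between the intersection and the union of its snapshots. Under random order, a monotone quantity takes nearly the same value on these two graphs at most network sizes. We design algorithms whose work is bounded by such differences.

Our contributions are as follows.

- We give a reachability structure with one level per time scale, in which each level stores only the edges that the next slower level cannot certify (Section 4.1).
- We give a seed selection method that is rebuilt early only when a monotone potential of polylogarithmic range has moved (Section 4.2).
- We prove that these structures are correct for every update sequence fixed in advance, and fast under random order (Section 5).
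- We extend decremental reachability to graphs that are disclosed gradually as a set of sources shrinks, which is what the levels require (Section 6).
- We show that exceptional densities exist (Section 7).

Section 2 reviews earlier work, Section 3 fixes the model, and Section 8 concludes. The paper is theoretical and reports no experiments.

## 2. RELATED WORK

### 2.1 Influence analysis in static networks

Kempe *et al.* [14] formulated influence maximization and gave the greedy $(1-1/e-\epsilon)$-approximation. Sketches reduced the time to $\tilde O(k(n+m))$ [5, 20]. Seddighin [19] and Zhang [22] recently removed the factor $k$. From their work we take the truncation of large sketches, and from Zhang the idea of covering those sketches by a small degree-weighted reserve of seeds.

Our concave relaxation of coverage is the Poisson rounding objective of Dughmi *et al.* [9].

### 2.2 Influence analysis in dynamic networks

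The indices of Ohsaka *et al.* [16] and Yang *et al.* [21] have no sublinear bound on the update time. Besides the lower bound above, Peng [17] obtained $\tilde O(k)$ amortized time for insertions alone.

Regularizing a fractional solution so that it survives deletions is an idea from decremental matching [13]. We apply it at a geometric sequence of budgets.

### 2.3 Dynamic reachability and random updates

Worst-case algorithms for fully dynamic reachability take polynomial time per update [6], although simple methods do well in practice [11]. For deletions alone, Bernstein *et al.* [4] achieve nearly linear total time. We use their algorithm as a black box, and Section 6 also borrows their idea of a hierarchy of shrinking separators.

Alberts and Henzinger [2] analyzed problems on undirected graphs when the adversary picks the edge pool and the type of each update, while the edge itself is random.  Their model, and the homogeneous edge-Markovian model [7] with its changes listed one at a time, are special cases of ours. We know of no earlier polylogarithmic bound for reachability on arbitrary directed pools in these models.

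Our levels resemble Eppstein's offline decomposition of time [10], but we have no knowledge of future updates.

## 3. PRELIMINARIES

### 3.1 Notations

All graphs are directed multigraphs on a fixed set $V$ of $n$ vertices, where $n$ exceeds a suitable constant. We identify a graph with its edge set. The snapshots are $G_0,\dots,G_T$, and consecutive ones differ in at most one edge. Put $m_t=|G_t|$. A number $m\ge\max\{n,\max_t m_t\}$ is known, and $\ell=\lceil\log_2 m\rceil$.

We assume $1/n\le\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$. The notation $\tilde O$ hides factors polynomial in $\log m$ and $1/\epsilon$. *With high probability* (w.h.p.) means with probability $1-m^{-C}$, for a constant $C$ that can be made as large as needed.

For $x\in\mathbb R_{\ge0}^V$, we write $x(R)=\sum_{v\in R}x_v$ and $|x|=x(V)$.

### 3.2 Influence and sketches

In the independent cascade model, each edge $e$ is independently *live* with probability $p_e$. The influence $\sigma_G(S)$ is the expected number of vertices reachable from $S$ along live edges. Put

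$$\mathrm{OPT}(G)=\max_{|S|\le k}\sigma_G(S),\qquad \chi(G)=\max_v\sigma_G(\{v\}).$$

A *sketch* $R$ is the set of vertices that reach a uniformly random target along live edges. Its *weight* is $w_G(R)=\sum_{v\in R}(1+d_G^-(v))$. We have $\Pr[R\cap S\neq\emptyset]=\sigma_G(S)/n$ [5], and therefore

$$\mathbb E\,w_G(R)\le (n+|G|)\,\chi(G)/n. \tag{1}$$

### 3.3 The random-order model

The adversary chooses a *pool* of $M$ edges, together with their propagation probabilities. It also chooses a *schedule* $J_0,\dots,J_T\subseteq\{1,\dots,M\}$, in which consecutive sets differ in at most one element. A uniformly random bijection from $\{1,\dots,M\}$ to the pool maps $J_t$ to $G_t$.

The algorithm sees the updates online and knows neither the pool nor the schedule. The schedule may be random, provided that it is independent of the bijection and of the algorithm.

**Definition 3.1.** An algorithm has *size-averaged update time* $u$ if the following holds. For every pool there is a function $c\ge0$ with $\sum_{i=0}^m c(i)\le(m+1)u$ such that, for every schedule, the expected total time including initialization is at most $mu+\sum_{t=0}^T c(m_t)$.

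**Proposition 3.2.** *Such an algorithm has the following properties for every $\gamma\in(0,1)$.*

1. *All but a $\gamma$ fraction of the sizes $i$ satisfy $c(i)\le u/\gamma$.*
2. *Suppose that the network grows from $0$ to $m$ edges, each update being independently an insertion with probability $(1+\gamma)/2$ (or $1$ if the graph is empty). Then the expected total time is $O(mu/\gamma)$.*
3. *Let $M=m$. Suppose that each edge is initially present independently with probability $\rho$, and that each step resamples one uniformly random edge with this probability. Over $T\ge m$ steps, the expected amortized time is $O(u/\gamma)$ outside a set of densities $\rho$ of measure $\gamma$. It is $O(u\sqrt m)$ at every constant $\rho\in(0,1)$.*

*Proof.* Part 1 is Markov's inequality. In part 2, each size is visited at most $1/\gamma$ times in expectation. In part 3, $m_t$ is binomial. Hence $\int_0^1\Pr[m_t=i]\,d\rho=1/(m+1)$, and $\Pr[m_t=i]=O(m^{-1/2})$ for constant $\rho$. ∎

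### 3.4 Known results

**Decremental reachability [4].** Single-source reachability in a graph of size $N$ can be maintained under edge deletions in $O(N\log^4N)$ expected total time, with constant query time.

After a deletion, a search from the head of the deleted edge lists the newly unreachable vertices. This costs time proportional to their number and out-degrees. Since the answers are determined by the graph, using them to choose further deletions reveals no random bits.

**Static maximization [19, 22].** A set $S$ with $|S|\le k$ and, w.h.p., $\sigma_G(S)\ge\mathrm{OPT}(G)/2$ can be found in $\tilde O(m)$ expected time.

Sampling sketches until $O(\log m)$ of them meet $S$ estimates $\sigma_G(S)$ within any constant factor [8]. By (1), we thus obtain in $\tilde O(m)$ expected time a power of two $U$ that w.h.p. satisfies

$$\mathrm{OPT}(G)\le U\le 8\,\mathrm{OPT}(G). \tag{2}$$

**Strong convexity [3].** For $0<\alpha\le1$, the function $\frac12\|x\|_{1+\alpha}^2$ is $\alpha$-strongly convex with respect to $\|\cdot\|_{1+\alpha}$.

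## 4. PROPOSED METHOD

We first describe how to maintain one reachable set. We then treat seed selection, and finally combine the two for estimation queries.

### 4.1 Maintaining a reachable set

Our building block is proved in Section 6.

**Lemma 4.1 (retreating sources).** *Consider a graph with a set of sources, subject to the following operations:*

- *create an isolated source;*
- *insert an edge whose head is a source;*
- *release a source, which permanently makes it an ordinary vertex;*
- *delete an edge.*

*If at most $m$ edges are ever inserted, then the set reachable from the sources can be maintained explicitly through $N$ operations in $O(N\log^6m)$ expected time.*

Fix a root $z$. For a graph $K$, let $A(K)$ be the set of its edges whose tails are reachable from $z$, and let $a(K)=|A(K)|$.

For $0\le j\le\ell$, *level* $j$ divides time into *phases*. A phase begins at each multiple of $2^j$, and also when the structure is created. Let $K_j$ consist of the edges that have been present throughout the current phase of level $j$, and let $K_{\ell+1}=\emptyset$. Let $V_j$ be the set reachable from $z$ in $K_j$, and put $A_j=A(K_j)$. Then $V_0\supseteq V_1\supseteq\cdots$, and $V_0$ is the desired answer.

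Level $j$ stores a graph $H_j$ in the structure of Lemma 4.1. The edges of $H_j$ are the edges of $K_j$ that were in $A_j$ when the phase began and are not now in $A_{j+1}$. Its sources are those of its vertices that lie in $V_{j+1}$. Each element of $V_0$ or $A_0$ is also kept in a list for the largest level that contains it.

> **Algorithm 1.** Processing the update at time $t$.
>
> 1. If an edge $e$ is deleted, do the following for $j=\ell,\dots,0$.
>    - Insert into $H_j$ the edges other than $e$ that have just left $A_{j+1}$.
>    - Release the vertices that have just left $V_{j+1}$. In these two steps, a vertex missing from $H_j$ is first created as a source.
>    - Delete $e$ from $H_j$ and $A_j$ if it is there. Vertices that become unreachable leave $V_j$, and their out-edges leave $A_j$.
> 2. If an edge with tail in $V_0$ is inserted, search forward from it to find the newly reachable vertices and $A(G_t)\setminus A(G_{t-1})$.
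> 3. Let $j^*\le\ell$ be the largest level with $2^{j^*}\mid t$. Discard $H_0,\dots,H_{j^*}$. Build $H_{j^*}$ from $A(G_t)\setminus A_{j^*+1}$, and leave the lower levels empty.

To build a graph, we create all its vertices as sources, insert its edges, and release the non-sources. Initialization builds $H_\ell$ from $A(G_0)$.

**Theorem 4.2.** *Algorithm 1 maintains the set reachable from $z$ exactly, under any edge updates. In the random-order model, its size-averaged update time is $O(\log^7m)$.*

### 4.2 Maintaining a seed set

The algorithm works in *epochs* of at most $m$ steps. Let $G$ be the graph at the start of an epoch. Let $G^-$ and $G^+$ be the intersection and the union of the snapshots since then. We begin by computing $U$ as in (2).

#### 4.2.1 The objective

Set

$$W=\Big\lceil\frac{4m\ln n}{\epsilon k}\Big\rceil,\quad \alpha=\frac{\epsilon}{\ln n},\quad b=\Big\lceil\frac{20}{\epsilon^2}\Big\rceil,\quad \xi=\Big(\frac{\epsilon}{\ln n}\Big)^{C_1},\quad \zeta=\frac{\xi}{C_1},$$

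where $C_1$ is a large constant. Write $\|\cdot\|$ for the $\ell_{1+\alpha}$ norm, so that $\|x\|\le|x|\le e^\epsilon\|x\|$.

Call a sketch *large* if its weight is at least $W$. For a graph $H$ and $x\ge0$, define

$$f_H(x)=n\,\mathbb E\big[\,1-\mathbf 1\{R\text{ is not large}\}\,e^{-x(R)}\big].$$

This function is concave in $x$ and nondecreasing in both $x$ and $H$. Its partial derivatives are nonincreasing in every coordinate of $x$.

Let $\kappa_j=\epsilon^jk$ for $0\le j\le J$, where $J$ is the first index with $\kappa_J\le1$. Define

$$P(s)=\epsilon U(s^2+s^b),\qquad F_j^H(x)=f_H(x)-P(\|x\|/\kappa_j),\qquad \Psi_{U,j}(H)=\max_{x\ge0}F_j^H(x).$$

The term $s^b$ enforces the budget $\kappa_j$, and the term $s^2$ spreads the solution over interchangeable vertices. The potential $\Psi_{U,j}$ is monotone in $H$.

#### 4.2.2 Construction

Draw $r=\lceil C_2kn\ln m/(\zeta^2U)\rceil$ sketches $R_1,\dots,R_r$ of $G$, where $C_2$ is a large constant. Each search stops as soon as its sketch is known to be large. Let $\hat f$ and $\hat F_j$ be the empirical versions of $f_G$ and $F_j^G$. For every $j$, compute a vector $x_j$ as follows.

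> **Algorithm 2.** Maximizing $\hat F_j$, starting from $x=0$.
>
> 1. For each vertex $v$ in turn, if $\partial_v\hat F_j(x)>0$, raise the $v$-th coordinate until this derivative is zero.
> 2. If $-\langle\nabla\hat F_j(x),x\rangle\le\zeta U$, return $x$.
> 3. Multiply $x$ by $1-\eta$, where $\eta=\zeta/(7b^2)$, and go to step 1.

Step 1 uses bisection and rounds upward at precision $m^{-O(1)}$. This keeps the derivative nonpositive and changes the objective negligibly, so we ignore the rounding.

Let $\Lambda=\hat F_0(x_0)$. For a graph $H$, let $\nu_H(v)=\epsilon k(1+d_H^-(v))/(2m)$. Put

$$\bar x=\nu_G+\sum_{j=0}^Jx_j.$$

Draw $Q=O(\epsilon^{-1}\log m)$ *candidate sets* $S_1,\dots,S_Q$. Each consists of $k$ independent samples from the distribution $\bar x/|\bar x|$.

#### 4.2.3 Supporting updates

We run two tests. When either fails, or after $m$ steps, a new epoch starts on the current graph with fresh randomness.

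**Deletion test.** Draw $r_U=\lceil C_2n\ln m/(\epsilon^2U)\rceil$ further sketches, without truncation. Maintain them for $G^-$ by decremental reachability, and use them to estimate every $\sigma_{G^-}(S_i)$. The output is the first candidate whose estimate is at least $\Lambda-10\epsilon U$. The test fails if there is none. (If this happens at the very start, we output $S_1$ and restart at the next step.)

**Insertion test.** Let $s=\|x_0\|/k$ and $\pi=P'(s)/k$. Each sketch $R_i$ that is not large starts *open*, with fixed numbers $z_i=x_0(R_i)$ and $y_i=e^{-z_i}$. The other sketches start *closed*, with $y_i=z_i=0$.

Open sketches are extended as $G^+$ grows, and are closed on becoming large. We maintain

$$g_v=\frac nr\sum_{i\text{ open},\ v\in R_i}y_i,\qquad \Gamma=\frac nr\sum_{i\text{ closed}}y_i.$$

Whenever $g_v>\pi+\epsilon U/k$, we *strike* $v$, which closes all open sketches that contain it. The test fails as soon as $\Gamma>\epsilon U/\ln n$.

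**Theorem 4.3.** *Let $1\le k\le n$, and fix any sequence of edge updates in advance. At each time $t$, w.h.p. the output $S$ satisfies $|S|\le k$ and*

$$\sigma_{G_t}(S)\ge(1-1/e-O(\epsilon))\,\mathrm{OPT}(G_t).$$

*In the random-order model, the size-averaged update time is $\tilde O(1)$, independently of $k$.*

### 4.3 Supporting estimation queries

Run Section 4.2 with $k=1$. In each of its epochs, draw $r_U$ fresh sketches and maintain them for the *current* graph by Algorithm 1.

For this purpose, a sketch is a reachability instance rooted at its target. A live edge $uv$ is represented by $vu$, and any other edge $uv$ by an edge from $v$ to a dummy sink. Coins are drawn when first needed and are stored until the epoch ends.

As in [16], we keep the list $I_v$ of the sketches that contain $v$. An update to $uv$ is passed only to the sketches in $I_v$. For each level we also list the sketches in which that level is nonempty, so step 3 of Algorithm 1 skips all others. The answer to a query $S$ is $n\,|\bigcup_{v\in S}I_v|/r_U$.

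**Theorem 4.4.** *Fix the edge updates and the queries in advance. Each query $S$ at time $t$ is answered, w.h.p., in $\tilde O(|S|)$ time and with error at most $O(\epsilon)\max\{\sigma_{G_t}(S),\chi(G_t)\}$. In the random-order model, the size-averaged update time is $\tilde O(1)$.*

Rescaling $\epsilon$ removes the constants in both theorems.

## 5. THEORETICAL ANALYSIS

### 5.1 Correctness

**Lemma 5.1.** *Algorithm 1 uses only operations allowed by Lemma 4.1, and it maintains every $V_j$ correctly.*

*Proof.* A phase of level $j$ lies inside a phase of level $j+1$, so $V_{j+1}$ and $A_{j+1}$ only shrink during it. Both ends of an edge of $A_{j+1}$ lie in $V_{j+1}$. An edge that leaves $A_{j+1}$ is inserted before its ends are released, so its head is still a source.

We claim that $V_j$ consists of $V_{j+1}$ and the vertices reachable from the sources of $H_j$. One inclusion follows from $H_j\subseteq K_j$. For the other, take a path from $z$ in $K_j$. All its edges lie in $A_j$. Those after its last vertex in $V_{j+1}$ are not in $A_{j+1}$, so they belong to $H_j$. The lemma follows by downward induction on $j$. ∎

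We now fix an epoch of Section 4.2 and assume (2). Let $S_x$ contain each vertex $v$ independently with probability $1-e^{-x_v}$, and put

$$f_H^\circ(x)=n\,\mathbb E[1-e^{-x(R)}]=\mathbb E\,\sigma_H(S_x).$$

Subadditivity of $\sigma_H$ gives

$$f_H^\circ(x)\le(1+|x|/k)\,\mathrm{OPT}(H). \tag{3}$$

If $H\subseteq G$, then every large sketch $R$ of $H$ has $\nu_G(R)\ge2\ln n$. Since $|\nu_G|\le\epsilon k$, we get

$$f_H(x)\le f_H^\circ(x+\nu_G)+1/n\le(2+|x|/k)\,U\qquad(H\subseteq G). \tag{4}$$

Let $\hat f^+$ be the empirical version of $f_{G^+}$, obtained by conceptually extending all $r$ sketches. At the start of the epoch it equals $\hat f$.

**Lemma 5.2.** *W.h.p., throughout the epoch and for all $x\ge0$,*

$$|\hat f^+(x)-f_{G^+}(x)|\le\zeta\big(f_{G^+}(x)+(1+|x|/k)U\big).$$

*Proof.* Fix a time. For $S\subseteq V$, let $\mu_S$ be the probability that a sketch is large or meets $S$. By the Chernoff bound, the empirical frequency differs from $\mu_S$ by more than $\zeta(\mu_S+(1+|S|/k)U/n)$ with probability at most $2m^{-C_2(k+|S|)/3}$.

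Take a union bound over all $S$ and the at most $m+1$ times. Then average over $S=S_x$, using $f_{G^+}(x)=n\,\mathbb E\,\mu_{S_x}$ and $\mathbb E|S_x|\le|x|$. ∎

We assume this event from now on.

**Lemma 5.3.** *Let $f$ be $\hat f$, or $f_H$ with $H\subseteq G$. Let $s=\|x\|/\kappa_j$, and suppose that $f(x)\ge P(s)$. Then*

$$|x|\le(1+3\epsilon)\kappa_j,\qquad P(s)\le f(x)\le6U,\qquad P'(s)\le6bU,$$

*and $P''=O(b^2U)$ on $[0,s+1/b]$.*

*Proof.* By (4) and Lemma 5.2, $f(x)\le(3+2s)U$. If $s\ge1+\epsilon$, then $P(s)\ge\epsilon Us(1+\epsilon)^{b-1}\ge10sU>f(x)$. Hence $s<1+\epsilon$, which gives the first two claims.

The derivative bounds are immediate for $s\le1$. For $s>1$, use $P'(s)\le bP(s)$ and $(s+1/b)^b\le es^b$. ∎

The lemma applies in particular to every maximizer, since the objective is nonnegative at $0$. We will also use two elementary properties of the penalty:

$$\partial_v\big[P(\|x\|/\kappa_j)\big]\le P'(s)/\kappa_j,\qquad \big\langle\nabla\big[P(\|x\|/\kappa_j)\big],x\big\rangle=sP'(s). \tag{5}$$

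**Lemma 5.4.** *Algorithm 2 stops after $\tilde O(1)$ rounds, with $\nabla\hat F_j(x_j)\le0$ and $\hat F_j(x_j)\ge0$. Both $\hat F_j(x_j)$ and $F_j^G(x_j)$ are within $O(\zeta U)$ of $\Psi_{U,j}(G)$.*

*Proof.* The penalty is an increasing convex function of $\sum_vx_v^{1+\alpha}$. Raising one coordinate therefore increases no partial derivative of $\hat F_j$. So step 1 ends with $\nabla\hat F_j\le0$, and it does not decrease $\hat F_j$.

Suppose that $\hat F_j(x)\ge0$. We have $z^2e^{-z/2}\le3(1-e^{-z})$ for $z\ge0$. On $[1/2,1]$, the second derivative of $\lambda\mapsto\hat F_j(\lambda x)$ thus has absolute value at most $3\hat f(x)+b^2P(s)\le7b^2U$. Hence step 3 gains at least

$$\eta\zeta U-\tfrac72\eta^2b^2U=\eta\zeta U/2.$$

The objective stays in $[0,6U]$, so there are $O(1/(\eta\zeta))$ rounds.

At termination, concavity gives $\hat F_j(x')-\hat F_j(x_j)\le\langle\nabla\hat F_j(x_j),x'-x_j\rangle\le\zeta U$ for all $x'\ge0$. Lemmas 5.2 and 5.3 transfer this to $F_j^G$. ∎

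**Lemma 5.5.** *While the insertion test has not failed,*

$$(1-1/e)\,\mathrm{OPT}(G^+)\le\Lambda+10\epsilon U.$$

*In particular, $\mathrm{OPT}(G^+)\le10U$.*

*Proof.* Let $x'$ be the indicator vector of an optimal set for $G^+$. For an open sketch, the tangent at $z_i$ gives

$$1-e^{-x'(R_i)}\le1-y_i-y_iz_i+y_i\,x'(R_i).$$

A closed sketch contributes at most $1=(1-y_i-y_iz_i)+y_i(1+z_i)$. Summing over the sketches,

$$\hat f^+(x')\le\hat f(x_0)-\langle\nabla\hat f(x_0),x_0\rangle+k\max_vg_v+\frac nr\sum_{i\text{ closed}}y_i(1+z_i).$$

We bound the four terms.

- The first equals $\Lambda+P(s)$.
- By (5) and the stopping rule, the inner product is at least $sP'(s)-\zeta U$.
- The third is at most $P'(s)+\epsilon U$.
- Splitting according to whether $z_i\le3\ln n$, the last is at most $(1+3\ln n)(\Gamma+n^{-2})\le5\epsilon U$.

Convexity gives $P(s)+(1-s)P'(s)\le P(1)=2\epsilon U$. Hence $\hat f^+(x')\le\Lambda+9\epsilon U$. Lemma 5.2 and the inequality $f_{G^+}(x')\ge(1-1/e)\mathrm{OPT}(G^+)$ give the first claim. The second follows from $\Lambda\le6U$. ∎

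**Accuracy in Theorems 4.3 and 4.4.** Since $\sigma_{G^-}(S_i)\le U$, all estimates in the deletion test have error at most $\epsilon U$ w.h.p. Lemma 5.9 below shows that w.h.p. this test does not fail at the start of an epoch. As $G^-\subseteq G_t\subseteq G^+$, the output satisfies

$$\sigma_{G_t}(S)\ge\Lambda-11\epsilon U\ge(1-1/e)\,\mathrm{OPT}(G^+)-21\epsilon U.$$

By (2), the right side is at least $U/16$. Thus

$$U/16\le\mathrm{OPT}(G_t)\le10U, \tag{6}$$

and the approximation ratio follows. A union bound over the at most $m+1$ possible starting times of the current epoch handles each fixed $t$.

For $k=1$, (6) says that $U=\Theta(\chi(G_t))$. By the Chernoff bound, w.h.p. the answer to an estimation query has error at most $\epsilon(\sigma_{G_t}(S)+U)$, and every list has length $|I_v|=\tilde O(1)$. ∎

### 5.2 Time complexity

Let $G^\cup(\tau,j)$ and $G^\cap(\tau,j)$ be the union and the intersection of the snapshots $G_t$ with $|t-\tau|\le2^j$. For a monotone function $\Phi$ of graphs, define its *oscillation* by

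$$\mathrm{Osc}(\Phi)=\sum_{j=0}^{\ell}\ \sum_{\substack{0\le\tau\le T\\2^j\mid\tau}}\Big[\Phi\big(G^\cup(\tau,j)\big)-\Phi\big(G^\cap(\tau,j)\big)\Big].$$

Random order is used only in the next lemma.

**Lemma 5.6.** *Let $\Phi$ be monotone with values in $[0,B]$. There is a function $c_\Phi\ge0$, independent of the schedule, such that*

$$\sum_ic_\Phi(i)\le6(\ell+1)B\qquad\text{and}\qquad\mathbb E\,\mathrm{Osc}(\Phi)\le(\ell+1)B+\sum_tc_\Phi(m_t).$$

*Proof.* Let $\varphi(i)$ be the expectation of $\Phi$ on a uniformly random set of $i$ pool edges. Extend $\varphi$ by constants outside $[0,M]$. It is nondecreasing. Put

$$c_\Phi(i)=\sum_{j=0}^\ell2^{-j}\big[\varphi(i+3\cdot2^j)-\varphi(i-3\cdot2^j)\big].$$

For each $j$, the sum over $i$ telescopes to at most $6B$.

For a fixed schedule, each of $G^\cup(\tau,j)$ and $G^\cap(\tau,j)$ is a uniformly random subset of a fixed size. These sizes are within $3\cdot2^j$ of $m_t$ for every $t\in[\tau,\tau+2^j)$. So the expected term for $(\tau,j)$ is at most the average of $\varphi(m_t+3\cdot2^j)-\varphi(m_t-3\cdot2^j)$ over these $t$. For each $j$, at most one such block is cut off by $T$, and its term is at most $B$. ∎

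#### 5.2.1 Reachability

**Lemma 5.7.** *Suppose that Algorithm 1 starts at time $t_0$. Apart from $O(1)$ time per update, its expected time is $O(\log^6m)$ times*

$$(\ell+1)\,a(G_{t_0})+\sum_{2^\ell\mid\tau}a(G_\tau)+\sum_{j<\ell}\sum_{2^j\mid\tau}\big[a(G_\tau)-a(G^\cap(\tau,j))\big],$$

*where $\tau$ ranges over the times during which the algorithm runs.*

*Proof.* In a phase starting at time $\tau$, every edge ever stored in $H_j$ belongs to $A(G_\tau)$. This accounts for the first phase of each level, and for level $\ell$.

For any other phase of level $j$, the graph $K_{j+1}$ contains $G^\cap(\tau,j)$ throughout. Hence no edge of $A(G^\cap(\tau,j))$ is stored in $H_j$ or leaves $A_{j+1}$. Every vertex handled by the level is an end of an edge that is stored there or has left $A_{j+1}$. The number of operations is therefore $O(a(G_\tau)-a(G^\cap(\tau,j)))$, and Lemma 4.1 applies.

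The search in step 2 costs $O(a(G_t)-a(G_{t-1}))$. The loop in step 1 is needed only if $a(G_t)<a(G_{t-1})$. Both are covered by the terms with $j=0$. ∎

**Proof of Theorem 4.2.** Correctness is Lemma 5.1. Let $\Phi=\min\{a,m\}$. By Lemma 5.7, the expected time is $O((m\log m+T+\mathrm{Osc}(\Phi))\log^6m)$. Now apply Lemma 5.6 with $B=m$. ∎

#### 5.2.2 Seed selection

We show that a failed test forces one of the potentials to move.

**Lemma 5.8.** *If the insertion test fails, then $\Psi_{U,0}(G^+)\ge\Psi_{U,0}(G)+\xi U$.*

*Proof.* Let $h_v$ count the strikes of $v$. Each strike adds more than $\pi+\epsilon U/k$ to $\Gamma$. Before the last strike we had $\Gamma\le\epsilon U/\ln n$, so $|h|\le2k$. Since $\pi\le6bU/k$, we also have

$$\pi|h|\le\Big(1-\frac{\epsilon}{7b}\Big)\Gamma.$$

Let $x'=x_0+\beta h$, where $\beta=c_0\epsilon^2/(b^3\ln n)$ for a small constant $c_0$. Each closed sketch is large or contains a struck vertex. Hence

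$$\hat f^+(x')\ge\hat f(x_0)+(1-e^{-\beta})\Gamma\ge\hat f(x_0)+(\beta-\beta^2)\Gamma.$$

By the triangle inequality and Lemma 5.3,

$$P(\|x'\|/k)\le P(s)+\beta\pi|h|+O(b^2\beta^2U).$$

Subtracting, and using $\Gamma>\epsilon U/\ln n$, we get

$$\hat f^+(x')-P(\|x'\|/k)\ge\Lambda+\beta\Gamma\Big(\frac{\epsilon}{7b}-\beta\Big)-O(b^2\beta^2U)\ge\Lambda+\Omega\Big(\frac{\epsilon^4U}{b^4\ln^2n}\Big).$$

Both $\Lambda$ and the penalty are $O(U)$. By Lemma 5.2, the last lower bound therefore holds for $F_0^{G^+}(x')$ after subtracting $O(\zeta U)$. Finally, $\Lambda\ge\Psi_{U,0}(G)-O(\zeta U)$ by Lemma 5.4. The claim follows when $C_1$ is large. ∎

**Lemma 5.9.** *W.h.p., the deletion test does not fail at any time at which $\Psi_{U,j}(G^-)\ge\Psi_{U,j}(G)-\xi U$ for all $j$.*

*Proof.* Fix such a time, and let $x_j^-$ maximize $F_j^{G^-}$.

*The solutions are close.* Since $F_j^G\ge F_j^{G^-}$, both $x_j^-$ and $x_j$ maximize $F_j^G$ up to $O(\xi U)$. If $x^*$ is the exact maximizer, strong convexity of the squared norm gives

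$$F_j^G(x^*)-F_j^G(x)\ge\epsilon\alpha U\|x-x^*\|^2/\kappa_j^2.$$

So the positive part $u_j=(x_j^--x_j)_+$ satisfies $|u_j|\le\delta\kappa_j$, where $\delta=O(\sqrt{\xi\ln n}/\epsilon)$.

*The missing mass has little value.* A small amount of mass could still be valuable if it covered a large part of the network. The solutions for the smaller budgets exclude this.

Optimality of $x_j^-$, together with (5) and Lemma 5.3, gives $\partial_vf_{G^-}(x_j^-)\le6bU/\kappa_j$ for all $v$. The same bound holds at every point above $x_j^-$. At any point we also have $\partial_vf_{G^-}\le\chi(G^-)\le U$.

Start from $X=\sum_jx_j$ and add $u_J,u_{J-1},\dots,u_0$ in this order. Adding $u_J$ increases $f_{G^-}$ by at most $\delta U$. When $u_j$ is added for $j<J$, the current point is above $x_{j+1}^-$. The increase is then at most

$$\delta\kappa_j\cdot6bU/\kappa_{j+1}=6b\delta U/\epsilon.$$

The final point is above $x_0^-$, so its value is at least $\Psi_{U,0}(G^-)\ge\Lambda-O(\xi U)$. As $J=O(\log n)$, for large $C_1$ we obtain

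$$f_{G^-}(X)\ge\Lambda-\epsilon U.$$

*Rounding.* By (4), $f^\circ_{G^-}(\bar x)\ge\Lambda-2\epsilon U$. Lemma 5.3 gives $|\bar x|\le(1+6\epsilon)k$. A candidate set meets a sketch $R$ with probability

$$1-\big(1-\bar x(R)/|\bar x|\big)^k\ge\frac{1-e^{-\bar x(R)}}{1+6\epsilon}.$$

Because $\sigma_{G^-}(S_i)\le U$, it follows that $\mathbb E\,\sigma_{G^-}(S_i)\ge\Lambda-8\epsilon U$. For the same reason, each candidate has influence at least $\Lambda-9\epsilon U$ with probability at least $\epsilon$. W.h.p. one of the $Q$ candidates does, and its estimate passes the test. A union bound over the times completes the proof. ∎

**Proof of the time bound in Theorem 4.3.** *Cost of an epoch.* One insertion at most doubles $\mathrm{OPT}$, since it gains no more than adding its head as a seed would. By Lemma 5.5, w.h.p. every graph $H=G^+$ that we process has $\mathrm{OPT}(H)\le20U$. It also has at most $2m$ edges, so $|\nu_H|\le k$. Moreover,

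$$\min\{w_H(R),W\}\le2W\big(1-e^{-\nu_H(R)}\big).$$

Apply (3) to the last union of snapshots, within $m$ steps, that satisfies $\mathrm{OPT}\le20U$. This graph does not depend on the sketches. The expected total size of the truncated sketches is therefore $O(rWU/n)=\tilde O(m)$.

Each round of Algorithm 2 takes time nearly linear in this size. So does the whole insertion test, because each sketch is closed only once. By (1), the sketches of the deletion test have expected total weight $\tilde O(m)$. Drawing and outputting the candidates costs $\tilde O(Qk)$.

An epoch thus costs $\tilde O(m)$ in expectation. The excluded events have probability $m^{-C}$ and polynomial cost, so they do not affect this bound.

*Number of epochs.* Let

$$\Phi(H)=\sum_U\sum_{j=0}^J\min\{\Psi_{U,j}(H)/U,\ 7\},$$

where $U$ ranges over the powers of two in $[1,8n]$. This function is monotone and is $O(\log^2n)$. We have $\Psi_{U,j}(G)\le6U$ at the start of an epoch. So by Lemmas 5.8 and 5.9, an epoch $[t_1,t_2]$ ended by a test satisfies $\Phi(G^+)-\Phi(G^-)\ge\xi$ w.h.p.

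Choose $j$ with $2^{j-1}<t_2-t_1\le2^j$, and let $\tau$ be the last multiple of $2^j$ not exceeding $t_2$. The epoch lies in $[\tau-2^j,\tau+2^j]$, so the term $(\tau,j)$ of $\mathrm{Osc}(\Phi)$ is at least $\xi$. Each term is chosen by at most four epochs.

The expected number of epochs is therefore

$$O\big(1+T/m+\mathrm{Osc}(\Phi)/\xi\big). \tag{7}$$

Multiply by $\tilde O(m)$ and apply Lemma 5.6. ∎

#### 5.2.3 Estimation

**Proof of the time bound in Theorem 4.4.** For one sketch, the expectation of $a(H)$ is

$$\bar a(H)=\frac1n\sum_vd_H^-(v)\,\sigma_H(\{v\}),$$

which is monotone in $H$. Put

$$\Phi_U(H)=r_U\min\{\bar a(H),\,10mU/n\}.$$

This function is monotone and is $\tilde O(m)$. By (6), during an epoch with parameter $U$ it equals $r_U\bar a$ on every snapshot and on all its subgraphs.

The coins of these sketches are independent of the epochs. Sum Lemma 5.7 over the sketches and take expectations. The lists of Section 4.3 remove the $O(1)$ term for untouched sketches. The first two terms contribute $\tilde O(m)$ per epoch, and the epochs are counted by (7). Over all epochs, the third term contributes $\tilde O(\sum_U\mathrm{Osc}(\Phi_U))$. Lemma 5.6 completes the proof. ∎

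## 6. A TECHNIQUE FOR RETREATING SOURCES

We now prove Lemma 4.1. A decremental algorithm cannot be used directly, since a newly released vertex may close cycles through vertices released long before. We group vertices into batches, run decremental algorithms inside the batches, and make paths cross against the order of the batches only a few times.

### 6.1 Tiers and batches

We keep sets $N_0\subseteq N_1\subseteq\dots\subseteq N_{\ell+1}$, where $N_0$ is the set of sources. A new vertex joins all of them. Otherwise they only shrink.

Vertices leave $N_{i-1}$ in groups called *tier-$i$ batches*. A tier-1 batch is a single released vertex. When a batch $B$ leaves $N_{i-1}$, every edge with head in $B$ gets a permanent label for tier $i$. It is *heavy* if its tail remains in $N_{i-1}$, and *light* otherwise.

The tail of a light edge thus lies in the same batch or an earlier one. No edge into $B$ is inserted later, because $B$ contains no source.

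For $v\in N_i$, let $d_i(v)$ be the least number of heavy edges on a path to $v$ that starts in $N_{i-1}$ and continues inside $N_i\setminus N_{i-1}$. This value never decreases. We maintain the invariant

$$d_i(v)\le\ell\quad\text{for all }v\in N_i.$$

### 6.2 Restoring the invariant

After an operation, we treat the tiers in increasing order. Suppose that some $v\in N_i$ has $d_i(v)>\ell$.

Let $B_x$ consist of the vertices that reach $v$ inside $N_i\setminus N_{i-1}$ using at most $x$ heavy edges. Let $e_x$ count the heavy edges with head in $B_x$ and tail in $N_i$. Set $B_{-1}=\emptyset$ and $e_{-1}=0$. Choose the least $x\ge0$ with $e_x\le2e_{x-1}$. Then $x\le\ell$, since otherwise $e_\ell>2^\ell\ge m$. Remove $B_x$ from $N_i$ as a tier-$(i+1)$ batch, and repeat while the invariant fails.

**Lemma 6.1.** *Once the invariant holds in every tier, $N_{\ell+1}$ is exactly the set reachable from the sources.*

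*Proof.* The invariant shows, by induction on $i$, that all of $N_i$ is reachable.

Now consider a batch $B_x$ removed from $N_i$, and an edge from $N_i\setminus B_x$ into $B_x$. This edge is heavy for tier $i$, since the tail of a light edge would belong to $B_x$. Its head is not in $B_{x-1}$. Otherwise its tail would lie in $B_x$, or it would lie in $N_{i-1}$ and give $d_i(v)\le x\le\ell$.

So the batch creates at most $e_x-e_{x-1}\le e_x/2$ heavy edges for tier $i+1$. Each heavy edge of tier $i$ is counted in $e_x$ for at most one batch, namely the one that contains its head. The total number of heavy edges therefore halves from each tier to the next.

Tier $\ell+2$ then has at most $m/2^{\ell+1}<1$ heavy edges. Any edge leaving $N_{\ell+1}$ would be such an edge. Hence no vertex outside $N_{\ell+1}$ is reachable. ∎

### 6.3 Maintaining the distances

For each tier-$i$ batch $B$ and each $x\in\{1,\dots,\ell\}$, we keep a decremental reachability instance $D(B,x)$. It represents the set $\{v\in B\cap N_i:d_i(v)\le x\}$.

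The instance contains the edges inside $B\cap N_i$ and an auxiliary root. For every edge $uv$ entering $B$ from $u\in N_i\setminus B$, it has an edge from the root to $v$ as long as

- $uv$ is light and $d_i(u)\le x$, or
- $uv$ is heavy and $d_i(u)\le x-1$.

Here $d_i(u)=0$ means that $u\in N_{i-1}$. The other conditions are read from the instances of the batch of $u$.

A new instance is initialized from the current answers. When a vertex leaves $N_{i-1}$, or becomes unreachable in an instance, we scan its out-edges and delete the root edges that no longer qualify. When a vertex leaves $N_i$, we delete its edges from tier $i$. A deleted edge of the graph is removed from every instance that uses it.

The instance $D(B,x)$ depends only on instances with a smaller $x$, or with the same $x$ and an earlier batch. These dependencies are acyclic. By induction along them, all answers are exact when no further root edge can be deleted.

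**Proof of Lemma 4.1.** Correctness is Lemma 6.1. Each vertex and each edge occurs in $O(\ell)$ instances per tier, and each vertex triggers $O(\ell)$ scans per tier. Over $\ell+1$ tiers, the decremental algorithm therefore costs $O(N\ell^2\log^4m)$ in expectation.

A backward search with edge lengths $0$ and $1$ finds $B_x$ in time proportional to its size and total in-degree. Each vertex pays for this once per tier. The total is $O(N\log^6m)$. ∎

## 7. EXCEPTIONAL DENSITIES

The averaging in Theorem 4.2 cannot be dropped. The example uses the network composition of Moore and Shannon [15].

**Theorem 7.1.** *For infinitely many $m$, there is a pool of $m$ edges with the following property. In the resampling process of Proposition 3.2(3) with $\rho=1/2$, the reachable set changes by $\Omega(m^{0.27})$ vertices per step in expectation.*

*Proof.* Let $D_1$ have terminals $z,z'$ and the six edges $zu,\ zv,\ uv,\ vu,\ uz',\ vz'$. At density $\rho$, the vertex $z$ reaches $z'$ with probability

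$$\theta(\rho)=2\rho^2+2\rho^3-5\rho^4+2\rho^5.$$

Thus $\theta(1/2)=1/2$ and $\theta'(1/2)=13/8$.

Obtain $D_{i+1}$ by replacing every edge of $D_1$ by a copy of $D_i$. Then $D_i$ has $6^i$ edges, and its connection probability is the $i$-th iterate of $\theta$. Call an edge *pivotal* if flipping it changes whether $z$ reaches $z'$. By Russo's formula [18], the expected number of pivotal edges equals the derivative of the connection probability. At $\rho=1/2$ this is $(13/8)^i$.

Add $6^i$ edges from $z'$ to new leaves, so that $m=2\cdot6^i$. A step flips a pivotal edge with probability $(13/8)^i/(2m)$. It then changes the status of $m/4$ leaves in expectation. Finally, $\log(13/8)/\log6>0.27$. ∎

## 8. CONCLUSIONS

Under random-order edge updates, exact single-source reachability, influence estimation and $(1-1/e-\epsilon)$-approximate influence maximization all have polylogarithmic size-averaged update time on every directed network. This gives a precise form to the observation of Ohsaka *et al.* that typical updates should be cheap.

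The results do not cover vertex updates, or updates that react to the output, and we have not optimized the logarithmic factors. At the worst constant density, the cost of explicit reachability lies between $\Omega(m^{0.27})$ and $\tilde O(\sqrt m)$. Its exact exponent remains open.
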